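# Many Memories, One Verdict: The Exact Limit of Reasoning Contraction When Templates Share Facts

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that reuses stored reasoning combines many steps in each answer, and its verifier returns one noisy verdict on the whole. When facts change without notice, the agent must work out which steps to redo. Known limits on memory reuse judge each template by its own outcomes and do not cover this situation. We solve it asymptotically for every finite system of templates that share relations, with arbitrary demand, relative depths, change rates and noisy verifiers. If the agent redoes only a $1/C$ share of the steps, the ages at which changes can be repaired form the least solution of an explicit system of equations. No policy beats this solution on any template, and one linear-time policy attains it on all templates at once. The attainable contraction is exponential in the verifier's information per fact change. A rare template is as fresh as a popular one built from the same relations. Past a threshold memory collapses under every policy, and the collapse can reach templates that never use the overloaded relation.

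## 1 Introduction

**Memories share facts.** Zhou et al. (2026) call the replacement of a long derivation by stored results *reasoning contraction*, and ask how far it can go while facts change. In their limit, a template must collect enough audits of its own between changes, so rare templates cannot be trusted. They place the transfer of evidence between templates outside their model, and they leave open a limit that accounts for stale answers. Yet the templates of their own benchmark are built from common relations.

**One verdict covers many facts.** Sharing lets an audit of one template speak about others. It also makes the audit ambiguous, since a failure does not say which fact caused it. Evidence about a fact arrives through every template that uses it, mixed with the staleness of everything else in those templates.

**Repair changes the evidence.** The longer stale facts survive, the more answers fail and the less each failure reveals. Slow repair of one relation therefore slows the repair of its neighbors, which feeds back on the first. The quality of the observations is itself a result of the policy.

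**The answer is a least fixed point.** One might expect a region of trade-offs between templates. There is none. A single vector of repair lags, one per relation, is optimal for every template simultaneously.

**Contributions and what is new.**

1. *A limit.* We determine the optimal stale-answer rate of each template at a given contraction, without change notices (Theorem 2). The converse covers all policies, including those that inspect the query first and have unlimited computing power.
2. *A policy.* A likelihood-ratio rule attains the limit. It discounts a past verdict once a repair has explained it (Section 4).
3. *Consequences.* We derive a conservation law, an exponential contraction law and contagious collapse (Corollaries 3–5).

## 2 Contraction over shared facts

**Relations, templates, queries.** There is a finite set $\mathcal A$ of relations, each with $n$ facts. Memory stores one derived value per fact. A fact is *stale* if it has changed since it was last derived. There are finitely many templates $i$, with demand $\pi_i>0$, $\sum_i\pi_i=1$, and weights $w_{ia}\ge0$. Template $i$ uses on average $w_{ia}m$ facts of relation $a$, so live reasoning takes order $m$ steps. Put $k=n/m$.

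**A round.** In round $t$:

1. Each fact of relation $a$ changes independently with probability $\rho_a/n$. Nothing is announced.
2. A template $i_t\sim\pi$ is drawn. The query $S_t$ contains each fact of relation $a$ independently with probability $w_{i_ta}/k$.
3. The policy sees $(i_t,S_t)$ and may re-derive any facts, adaptively. Each re-derivation costs one live step, tells whether the fact was stale, and makes it fresh.
4. The query is answered from memory. Put $Z_t=1$ if $S_t$ still contains a stale fact, and $Z_t=0$ otherwise. The policy receives a verdict $Y_t\sim W^{i_t}_{Z_t}$.

**Verifiers.** The laws $W^i_0,W^i_1$ have full support on a finite alphabet. The alphabet may include "not audited", and $W_0^i=W_1^i$ describes a template with no verifier. Partial staleness is the case in which a stale fact raises the failure probability only moderately.

**Performance.** The *stale rate* $\varepsilon_i$ is the long-run expected share of template $i$'s queries with $Z_t=1$. If $r$ is the long-run expected number of live steps per query, the *contraction* is $m/r$. Long-run averages are upper limits.

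**Regime.** Let $C$ be the target contraction and $\ell=\ln C$. We take
$$C\to\infty,\qquad C\le m,\qquad k/\ell\to\infty,\qquad \rho_a=c_a/\ell ,$$
with $c_a>0$ and all other parameters fixed. Thus $c_a=\rho_a\ln C$. The case $C=m$ corresponds to one live step per query.

## 3 The limit: how far can shared reasoning contract?

The *load* of a set $A$ of facts on template $i$ is $\sum_a w_{ia}|A\cap a|/k$. A query meets a set of load $u$ with probability about $1-e^{-u}$. Define
$$W^i_{[u]}=e^{-u}W^i_0+(1-e^{-u})W^i_1,\qquad K_i(u)=\mathrm{KL}\big(W^i_1\,\|\,W^i_{[u]}\big).$$
For a vector of *lags* $D\in[0,\infty]^{\mathcal A}$, with $0\cdot\infty=0$, put
$$M_i(x)=\sum_b w_{ib}c_b\min(x,D_b),\qquad U_i(x)=\sum_b w_{ib}c_b(D_b-x)_+ ,$$
and $\lambda_i(D)=U_i(0)$. For $D_a<\infty$ put
$$J_a(D)=\sum_i\pi_iw_{ia}\int_0^{D_a}e^{-M_i(x)}K_i\big(U_i(x)\big)\,dx. \tag{1}$$

**Why $J$.** Measure time in units of $k\ell$ rounds, and suppose that changes of each relation $b$ are repaired at age $D_b$. Take a fact that is about to be repaired, and a query that used it $x$ time units ago. Among the facts stale at that time, those repaired since have load $M_i(x)$ and those still unknown have load $U_i(x)$. If the query contained a fact of the first kind, its verdict is already explained. Otherwise the verdict supplies $K_i(U_i(x))$ nats of evidence. The fact thus collects $\ell J_a(D)$ nats, and it needs $\ell$ to stand out among $C$ candidates.

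Call $D$ *sufficient* if, for every $a$, either $D_a=\infty$ or $J_a(D)\ge1$.

**Lemma 1 (Least lags).** *There is a coordinatewise least sufficient vector $D^\star$. It satisfies $J_a(D^\star)=1$ whenever $D_a^\star<\infty$.*

The relations with $D^\star_a<\infty$ form the *core*. A *core template* uses only core relations. Write $\lambda_i^\star=\lambda_i(D^\star)$ and $\varepsilon_i^\star=1-e^{-\lambda_i^\star}$, so that $\varepsilon_i^\star=1$ for all other templates.

**Theorem 2 (Exact limit of shared contraction).**

*(i) Every sequence of policies with contraction at least $C^{1-o(1)}$ has $\liminf\varepsilon_i\ge\varepsilon_i^\star$ for every template $i$.*

*(ii) For every $\kappa>0$, the policy of Section 4 has, for all large $C$, contraction at least $C^{1-\kappa}$ and $\varepsilon_i\le\varepsilon_i^\star+\kappa$ for every template $i$. It uses $O(m)$ operations per query on average.*

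*When it applies:* any demand, weights, change rates and verifiers as in Section 2. Letting $\kappa\to0$ slowly makes the two parts meet.

**Why the converse is not a counting bound.** Balancing the entropy of the changes against the information in the verdicts gives one equation for $|\mathcal A|$ unknown lags. It does not exclude a joint decoder that favors one relation. Appendix B shows that no set of young changes, large or small, has left enough evidence to be found. Those changes therefore stay in memory and obscure later ones, which sustains the bound.

Let $I_i(u)$ be the mutual information between $Z$ and template $i$'s verdict when $\mathbb P(Z=1)=1-e^{-u}$.

**Corollary 3 (Conservation law).** $\displaystyle\sum_{a\in\mathrm{core}}\rho_a\ln C=\sum_i\pi_iI_i(\lambda_i^\star)$.

*Why it matters:* at the optimum, every change costs $\ln C$ nats and no verdict information is wasted.

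**Corollary 4 (Exponential contraction and collapse).** *Suppose there is one relation, with change rate $\rho$ and weights $w_i>0$. Let $\mathrm{Cap}=\max_x\sum_i\pi_iI_i(w_ix)$. If $\rho\ln C\le\mathrm{Cap}$, then $\varepsilon_i^\star=1-e^{-w_ix^\star}$, where $x^\star$ is the least solution of $\sum_i\pi_iI_i(w_ix)=\rho\ln C$. Otherwise $\varepsilon_i^\star=1$ for all $i$.*

**Reading the law.** The largest sustainable contraction is $\exp((1+o(1))\mathrm{Cap}/\rho)$. Take one template, audited with probability $p$ by a verifier that flips its verdict with probability $\phi\in(0,\frac12)$. Then $\mathrm{Cap}=p(\ln2-h_2(\phi))$, with $h_2$ the binary entropy. As $C$ grows, the stale rate rises to $\frac12$ and then jumps to $1$. For nearly perfect auditing the threshold is about $C=2^{1/\rho}$.

Popularity matters only through sharing. A template with a private relation $a$ survives exactly when $\pi_i\max_uI_i(u)\ge c_a$, which parallels the conclusion of Zhou et al. Templates with equal weights have equal stale rates, even if one is arbitrarily rare and never verified.

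**Corollary 5 (Contagion).** *Let template 1 use relations $a$ and $b$, and let template 2 use only $a$. Let all nonzero weights be $1$, and let both templates have the same verifier, of capacity $\mathrm{Cap}$. Suppose $\pi_2\mathrm{Cap}<c_a<\mathrm{Cap}$. If $c_b$ is small enough, both stale rates are below $1$. If $c_a+c_b>\mathrm{Cap}$, both equal $1$.*

*Why it matters:* template 2 is lost to a relation it never uses, because the verdicts that maintained it have stopped being informative.

## 4 The recipe: discount the verdicts that a repair explains

The policy ignores relations and templates outside the core. Fix a small $\gamma>0$ and cut time into blocks of $T=\lfloor\gamma k\ell\rfloor$ rounds. Put $d_a=\lceil D_a^\star/\gamma\rceil$ and $\beta=5\gamma\max_i\sum_aw_{ia}c_a$. With $M_i$ and $U_i$ evaluated at $D^\star$, define
$$u_{ij}=U_i(j\gamma)+\beta,\qquad \Delta_{aj}=\sum_{i\ \mathrm{core}}\pi_iw_{ia}e^{-M_i(j\gamma)-\beta}K_i(u_{ij}),\qquad \theta_{aj}=(1-\gamma)\Delta_{aj}\frac Tk .$$
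A fact is *found* when it is re-derived and turns out to be stale. At the end of block $z$, *look-back* $j$ refers to block $v=z-j+1$, and the policy does the following.

1. **Mask.** Let $\mathsf{Mask}_j$ contain, for each relation $a$, the facts of $a$ found at the ends of blocks $v,\dots,\min(z-1,v+d_a)$.
2. **Score.** The $j$-th score of a fact $f$ is the sum of $\ln\big(W^{i_t}_1(Y_t)/W^{i_t}_{[u_{i_tj}]}(Y_t)\big)$ over the queries of block $v$ that contain $f$ and miss $\mathsf{Mask}_j$.
3. **Repair.** A fact of relation $a$ is *eligible* if $z\ge d_a$ and it was not found at the ends of blocks $z-d_a+1,\dots,z-1$. Re-derive it if it is eligible and its $j$-th score is at least $\theta_{aj}$ for every $j\le d_a$.

At the start, and then every $\lceil C\rceil$ blocks, the policy re-derives all core facts and resets the block counter. Each query is processed at most $\max_ad_a$ times, which gives the running time in Theorem 2(ii).

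## 5 Related work and what is new

*Memory maintenance.* Zhou et al. (2026) is the closest work. Their theorem concerns per-epoch certification of separate templates, and their matching policy uses notices. Ours concerns stale answers at a given contraction, and neither theorem implies the other. Wu et al. (2026) schedule priced rechecks with an index rule. Wang et al. (2026) and Chae et al. (2026) study dependency-aware repair empirically. Refresh scheduling (Cho and Garcia-Molina, 2003) and subset probing (Cohen et al., 2013) optimize checks that the system itself chooses.

*Group testing.* A verdict is a noisy pooled test whose pool is set by demand (Aldridge et al., 2019). For static random pools, separate decoding loses a constant factor (Scarlett and Cevher, 2018), and there is evidence of a computational gap (Coja-Oghlan et al., 2022). Spatially coupled pools close that gap by design (Coja-Oghlan et al., 2019). Our blockwise thresholds and masks adapt their idea, with the order of repairs supplying the coupling. Srinivasavaradhan et al. (2021) obtain order-optimal dynamic testing with designed, noiseless pools and full identification every day. They name noise and incomplete identification as open directions. Auer and Warmuth (1998) give worst-case mistake bounds for changing disjunctions.

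*Tools.* The chain rule behind (1) is that of successive decoding (Cover and Thomas, 2006). A least solution that is best for all users also appears in power control (Yates, 1995). The overlap decomposition in our converse follows the all-or-nothing literature (Truong et al., 2020; Niles-Weed and Zadik, 2021).

The new results are the exact closed-loop limit for an arbitrary system of templates and relations, its simultaneous optimality, and the converse for each template separately.

## 6 Conclusion

When templates share facts, the cost of change is paid per relation and the evidence comes from every template that touches it. The least solution of $J_a(D)\ge1$ says which relations can be maintained and how stale each template must be. A system can reach that limit by keeping its recent verdicts and rescoring them after each repair.

## Limitations

The result is asymptotic in $\ln C$, so convergence may be slow, and we report no experiments. Facts change independently and are sampled independently given the template. Bursts of edits and facts that always occur together are not covered. Re-derivation is exact, the policy knows the model parameters, and verifiers have full support. The guarantee is an average stale rate rather than a per-epoch error probability.

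## A The fixed point and the corollaries

As a function of $1-e^{-u}\in[0,1]$, $K_i$ is smooth, convex, nonnegative and zero at $1$. So $K_i$ is bounded, Lipschitz and nonincreasing in $u$. It is positive at finite $u$ unless $W_0^i=W_1^i$.

By dominated convergence, $J_a$ is continuous on $\{D:D_a<\infty\}$. It vanishes at $D_a=0$. It is nonincreasing in $D_b$ for $b\ne a$, because $M_i$ and $U_i$ are nondecreasing in $D_b$.

**Proof of Lemma 1.** The sufficient vectors form a closed subset of the compact space $[0,\infty]^{\mathcal A}$, and $(\infty,\dots,\infty)$ is one of them. By monotonicity, the coordinatewise minimum of two sufficient vectors is sufficient. Choose a minimizer of each coordinate and take their minimum to obtain $D^\star$. If $J_a(D^\star)>1$, we could lower $D^\star_a$ slightly and remain sufficient, a contradiction. ∎

**Lemma 6 (A ladder of short lags).** *Fix $\kappa\in(0,\frac12)$ and $D_{\max}<\infty$. For all small $\gamma$ there are integer vectors $0=d^{(0)},d^{(1)},\dots,d^{(N)}$, with entries at most $\lceil D_{\max}/\gamma\rceil$, such that:*

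- *each step raises one coordinate by one;*
- *$J_a(\gamma d^{(e)})\le1-\kappa$ for all $a$ and $e$;*
- *for each $a$, either $\gamma d_a^{(N)}\ge D_{\max}$ or $J_a(\gamma d^{(N)})>1-2\kappa$.*

*As $\kappa\to0$ and $D_{\max}\to\infty$, every limit point of $\gamma d^{(N)}$ is at least $D^\star$.*

*Proof.* While some $a$ has $\gamma d_a<D_{\max}$ and $J_a(\gamma d)\le1-2\kappa$, raise $d_a$ by one. Uniform continuity keeps $J_a\le1-\kappa$, and no other $J_b$ increases. Limit points of the final vector are sufficient by continuity. ∎

**Proof of Corollary 3.** Drop the index $i$. Write $\epsilon=1-e^{-u}$ and $K^0=\mathrm{KL}(W_0\|W_{[u]})$. Then $I=\epsilon K+(1-\epsilon)K^0$ and $dI/du=(1-\epsilon)(K-K^0)$. Hence $(e^uI)'=e^uK$, and
$$\int_0^\lambda e^{-\mu}K(\lambda-\mu)\,d\mu=I(\lambda).$$
For a template with finite $\lambda_i$, we have $M_i'(x)=\sum_aw_{ia}c_a\mathbf 1\{x<D_a\}$ and $U_i=\lambda_i-M_i$. Other templates contribute zero to (1), and $I_i(\infty)=0$. Substituting $\mu=M_i(x)$ gives
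$$\sum_{a:D_a<\infty}c_aJ_a(D)=\sum_i\pi_iI_i(\lambda_i(D)). \tag{2}$$
Now apply Lemma 1. ∎

**Proof of Corollary 4.** With one relation, (2) reads $cJ(D)=\sum_i\pi_iI_i(w_icD)$. ∎

**Proof of Corollary 5.** Choose $D_a$ with $I(c_aD_a)>c_a$, and put $u=c_aD_a+1$. Choose $D_b$ with $\pi_1D_be^{-u}K(u)\ge1$. For small $c_b$ all loads are at most $u$, so $J_b\ge1$. Also $J_a\to I(c_aD_a)/c_a>1$ as $c_b\to0$. So $D$ is sufficient.

Now let $c_a+c_b>\mathrm{Cap}$. Corollary 3 excludes the core $\{a,b\}$. It excludes $\{a\}$ because $c_a>\pi_2\mathrm{Cap}$, and $\{b\}$ because no template uses $b$ alone. ∎

## B Proof of Theorem 2(i)

Fix $\kappa$ and $D_{\max}$, then a small $\gamma$ and a ladder from Lemma 6, then a large integer $B$. Put
$$\bar d=\lceil D_{\max}/\gamma\rceil+1,\quad \eta=\gamma/\bar d,\quad h=\lceil\eta k\rceil,\quad T=\lfloor\gamma k\ell\rfloor,\quad R=BTm\,C^{-1+\kappa/8}.$$
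Constants in $O(\gamma)$ depend only on the model and $D_{\max}$. Other constants may depend on all fixed parameters. Note that $k=o(T)$.

Cut time into windows of $B$ blocks of $T$ rounds. Fix one window, and condition on the earlier history and the policy's random seed. Give block $s$ the lags $d(s)=d^{(\min\{N,\lfloor s/(3\bar d)\rfloor\})}$. The changes of relation $a$ in block $s$ form *cell* $(a,s)$, and their *deadline* is block $s+d_a(s)$.

### Step 1: an easier game

A change is *tracked* if it is the only change of its fact in the window. Reveal all untracked changes and condition on them. The remaining facts are independent, and each changes at most once, in a uniformly distributed round. We may therefore give each an independent uniform offset in $\{1,\dots,T\}$, and let its change, if any, occur at that offset of a random block. Reveal the offsets and condition on them too.

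Call the counts *typical* if each cell $(a,s)$ holds $(c_a\gamma\pm\eta)k$ tracked changes. By Chebyshev's inequality this has probability $1-o(1)$ before the last two conditionings.

A tracked change is *active* from its occurrence until it is found or its deadline block ends. In the easier game:

- With each query, the player receives a verdict $Y_t$. Its law is $W^{i_t}_1$ if $S_t$ contains an active fact and $W^{i_t}_0$ otherwise.
- Each re-derivation tells whether the fact is active. If so, it is a *find*, and the block of the change is revealed.
- After a round with a find, one extra bit tells whether $S_t$ still contains an active fact.
- Each change is revealed when its deadline block ends.

The true stale set is the union of the active set and a set that the player knows. So the player can run the original policy with the correct law. If the query still meets the known set, it supplies a new draw from $W_1^{i_t}$. Otherwise it passes on $Y_t$ or, after a find, a new draw chosen by the extra bit. Condition on these auxiliary draws, so that the player is deterministic.

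The *premature count* is the number of changes found so far whose deadline block has not ended. Let $E_z$ be the event that this count first reaches $h$ in block $z$, after at most $R$ re-derivations. Steps 2–4 prove
$$\mathbb P(E_z\text{ and typical counts})\le e^{-\Omega(T)}. \tag{3}$$

Fix $z$. Call tracked changes with deadline before $z$ *old*, and condition on them. Call the other tracked changes in blocks up to $z$ *young*. Each fact not fixed by our conditioning independently has a young change with probability at most $q=O(1/m)$. Stop the game when the premature count reaches $h$, when re-derivations would exceed $R$, or when block $z$ ends. Let $\mathcal T$ be the stopped transcript.

### Step 2: every set of young changes carries little information

Fix young changes with typical counts. Let $X_t$ be the active set when query $t$ arrives, and let $O_t$ be its old part. Order $X_t$ by deadline, breaking ties in a fixed way. Old changes come first.

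Let $f\in X_t$ belong to cell $(a,s)$, and let $t$ lie in block $v$. Write $d=d(s)$ and $j=s+d_a-v$. Consider the cells $(b,s')$ with $v-d_b<s'<v$. They lie in the window, since $d_b\ge1$ forces $s\ge3\bar d$. Their lags differ from $d_b$ by at most one, so their changes are active throughout block $v$ unless found.

At least $\min(j,d_b)-2$ of these cells have an earlier deadline than $f$, and at least $d_b-j-2$ have a later one. Fewer than $h$ of their changes have been found. With $M_i,U_i$ evaluated at $\gamma d$, the active facts before $f$ therefore have load at least $M_i(j\gamma)-O(\gamma)$. Those after $f$ have load at least $U_i(j\gamma)-O(\gamma)$.

Condition on the past and on $i_t=i$. If the query contains a fact before $f$, its verdict says nothing about $f$. Otherwise, bound the mutual information by the average divergence from the verdict's law given $f\notin S_t$. This gives
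$$I\big(\mathbf 1\{f\in S_t\};Y_t\,\big|\,S_t\cap\{\text{active facts before }f\}\big)\le\frac{w_{ia}}k\Big(e^{-M_i(j\gamma)}K_i(U_i(j\gamma))+O(\gamma)\Big).$$

The inclusion indicators are independent given $i_t$, so conditioning on more of them can only increase such a term. By the chain rule, for any $G_t\subseteq X_t\setminus O_t$, the information $I(S_t\cap G_t;Y_t\mid i_t,S_t\cap O_t)$ is at most the sum of these bounds over $f\in G_t$, averaged over $i$.

Summing over rounds, each fact contributes at most $\ell(J_a(\gamma d)+O(\gamma))\le(1-\kappa/2)\ell$. So if the sets $G_t$ are predictable and contained in a fixed set $G$, then until the game stops
$$\sum_tI(S_t\cap G_t;Y_t\mid i_t,S_t\cap O_t)\le(1-\kappa/2)\,\ell\,|G|. \tag{4}$$

### Step 3: an upper bound on the probability of the transcript

Keep the true young changes fixed. They involve $O(k)$ facts. Let $\omega$ be an alternative assignment of young changes, drawn from the prior. Its *type* $g$ records the set $G$ of facts that are young in both assignments, and their blocks under $\omega$. There are $e^{O(k)}$ types, and type $g$ has prior probability at most $q^{|G|}$.

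Let $X^\omega_t$ consist of $O_t$ and the facts whose $\omega$-change has occurred and which have not been re-derived since. Let $Z_t^\omega$ indicate that $S_t$ meets $X_t^\omega$. The set $G_t=(X_t^\omega\cap X_t)\setminus O_t$ is predictable, lies in $G$, and depends on $\omega$ only through $g$.

Let $P_t^g$ be the true conditional law of $Y_t$ given the past, $i_t$ and $S_t\cap(O_t\cup G_t)$. Define $P^0_t$ in the same way with $S_t\cap O_t$. Under the first conditioning, $Z_t^\omega$ and $Y_t$ are independent, because they depend on disjoint sets of the remaining indicators. Hence
$$\prod_t\frac{W^{i_t}_{Z_t^\omega}(Y_t)}{P_t^g(Y_t)}$$
is a martingale with mean one. So is its average $\Lambda_g$ over the assignments of type $g$.

Put $\xi=\kappa\eta/(8\gamma)$. Markov's inequality gives $\Lambda_g\le e^{\xi T}$ at the stopping time, except with probability $e^{-\xi T}$. The terms $\ln(P_t^g(Y_t)/P_t^0(Y_t))$ are bounded, and their conditional means are the informations in (4). So Azuma's inequality gives
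$$\sum_t\ln\frac{P_t^g(Y_t)}{P_t^0(Y_t)}\le(1-\kappa/2)\ell|G|+\xi T$$
except with probability $e^{-\Omega(T)}$. Since $k=o(T)$, both bounds hold for all types at once, except with probability $e^{-\Omega(T)}$.

Let $P(\mathcal T)$ be the probability of the transcript averaged over the young changes, and let $\Pi$ be the probability of its templates and queries. On $E_z$, exactly $h$ young changes have been found. Every assignment consistent with $\mathcal T$ contains them, so it has $|G|\ge h$. Moreover $qC^{1-\kappa/2}<1$ for large $C$, because $C\le m$. Summing over types,
$$P(\mathcal T)\le\Pi\;e^{2\xi T+O(k)}\,\big(qC^{1-\kappa/2}\big)^h\prod_tP_t^0(Y_t). \tag{5}$$

### Step 4: a reference law

The law $P_t^0$ depends on the young changes only through the number active in each relation. That number is the number that have occurred minus the number found. The occurrence counts are nondecreasing paths of height $O(k)$ over at most $BT$ rounds. There are $\exp(O(k\ln\ell))=e^{o(T)}$ such systems of paths.

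Define a law $Q$ on stopped transcripts as follows.

- Guess the paths uniformly at random.
- Draw templates and queries from their true law.
- Draw verdicts from $P_t^0$, computed from the guess with negative counts replaced by zero.
- For each re-derivation of a fact not fixed by our conditioning, declare a find with probability $h/R$ and give it a uniform block label.
- Draw the extra bits fairly.

On $E_z$ with typical counts, the transcript has $h$ young finds, at most $R$ re-derivations and $O(k)$ extra bits. Therefore
$$Q(\mathcal T)\ge\Pi\;e^{-o(T)}\,(h/R)^h\prod_tP_t^0(Y_t).$$
Now $qC^{1-\kappa/2}R/h=O(\ell)\,C^{-3\kappa/8}$ and $h\ell\ge\eta T/\gamma$. Comparing with (5),
$$\ln\frac{P(\mathcal T)}{Q(\mathcal T)}\le2\xi T-\frac{3\kappa\eta}{8\gamma}T+o(T)=-\xi T+o(T).$$
The transcripts satisfying this inequality have total $P$-probability at most $e^{-\xi T+o(T)}$, since $Q$ has mass one. This proves (3).

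### Step 5: stale answers

By Markov's inequality, a policy with contraction $C^{1-o(1)}$ exceeds $R$ re-derivations in an expected share $o(1)$ of windows. By (3), the premature count stays below $h$ in all but an expected share $o(1)$ of windows.

Consider a block after the first $3\bar d(N+1)$. If the counts are typical and the premature count is below $h$, the active load on template $i$ is at least $\lambda_i(\gamma d^{(N)})-O(\gamma)$. The next query is independent of this condition. A query that meets an active fact has $Z_t=1$ unless its round contains a find, and the expected number of finds in a window is $O(k)=o(T)$. Hence
$$\liminf\varepsilon_i\ge\Big(1-\frac{3\bar d(N+1)}B\Big)\Big(1-e^{-\lambda_i(\gamma d^{(N)})}-O(\gamma)\Big).$$
Let $B\to\infty$. Then let $\kappa\to0$ and $D_{\max}\to\infty$, choosing $\gamma$ each time so that the $O(\gamma)$ term vanishes. Lemma 6 gives $\liminf\varepsilon_i\ge\varepsilon_i^\star$. ∎

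## C Proof of Theorem 2(ii)

All relations and templates below belong to the core. If it is empty, there is nothing to prove. Assume $\kappa<1$.

Since $J_a(D^\star)=1$, some informative core template uses $a$, so every $\Delta_{aj}$ is positive. A Riemann sum gives $\gamma\sum_{j\le d_a}\Delta_{aj}=1+O(\gamma)$. Choose $\gamma$ so that $\beta<\kappa/2$ and, for large $C$,
$$\sum_{j\le d_a}\theta_{aj}\ge(1-\kappa/4)\ell\quad\text{for all }a. \tag{6}$$
Put $\bar d=\max_ad_a$ and $L=nC^{-1+\kappa/2}$. Choose $\eta>0$ with $2(\bar d+2)\eta\le\gamma\min_ac_a$.

Consider one period between resets. Except with probability $Ce^{-\Omega(k)}$, every relation $a$ has at most $(c_a\gamma+\eta)k$ changes in every block. Fix such a change sequence.

A *spell* is a maximal interval during which a fact is stale. Suppose a spell of relation $a$ starts in block $s$. At the end of block $z$, after the repairs, it is

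- *overdue* if it continues and $s\le z-d_a$;
- *early* if it has just ended and $s\ge z-d_a+2$.

Block $z$ is *regular* if it has at most $\eta k$ overdue spells, at most $\eta k$ early spells and at most $L$ re-derivations.

**Lemma 7 (Loads).** *Suppose all blocks before $z$ are regular, and let $j\le\min(z,\bar d)$. A query of template $i$ misses $\mathsf{Mask}_j$ with probability at least $e^{-M_i(j\gamma)-\beta}$. It meets the facts outside $\mathsf{Mask}_j$ that are stale at some time in block $v=z-j+1$ with probability at most $1-e^{-u_{ij}}$.* These probabilities refer to a new query, with the sets held fixed.

*Proof.* Fix $a$ and put $z'=\min(z-1,v+d_a)$. Masked facts have spells that ended in blocks $v,\dots,z'$. Set aside those overdue at $v-1$ and the early ones. The rest started in blocks $v-d_a,\dots,z'-d_a+1$, which number at most $\min(j,d_a)+2$.

An unmasked fact that is stale in block $v$ has a spell that does not end by block $z'$. Unless it is overdue at $z'$, that spell started in blocks $z'-d_a+1,\dots,v$. These number at most $(d_a-j)_++2$.

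By the choice of $\eta$, the two sets contain at most $c_a\gamma(\min(j,d_a)+3)k$ and $c_a\gamma((d_a-j)_++3)k$ facts of $a$. Their loads exceed $M_i(j\gamma)$ and $U_i(j\gamma)$ by at most $4\beta/5$. The remaining $\beta/5$ absorbs the difference between $1-w/k$ and $e^{-w/k}$. ∎

**Lemma 8 (Regularity persists).** *The probability that block $z$ is the first irregular block is $e^{-\Omega(T)}$.*

*Proof.* The masks depend on the verdicts being scored. We remove this dependence by a union bound.

Condition on a regular history through block $\max(0,z-\bar d)$. Let $V$ be the set of facts that are stale then or change by the end of block $z$, so $|V|=O(k)$. A *schedule* lists the subsets of $V$ found at the intervening block ends. There are at most $2^{\bar d|V|}=e^{O(k)}$ schedules, and each determines all stale sets and masks.

Draw in advance, for each round, its template, its query and one verdict from each of the two laws. Every schedule then defines scores, and the realized schedule defines the actual ones. By Lemma 7 it suffices to fix a schedule that satisfies the load bounds and show that each way of failing has probability $e^{-\Omega(T)}$. Under a fixed schedule, the rounds are independent. Put $h'=\lceil\eta k/(|\mathcal A|\bar d)\rceil$. Note that an eligible fact of relation $a$ lies in no $\mathsf{Mask}_j$ with $j\le d_a$.

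*Overdue spells.* An overdue fact is eligible and was stale throughout its $d_a$ blocks, so it missed a threshold. If there are more than $\eta k$ of them, some $h'$ facts of one relation $a$ miss the same threshold $\theta_{aj}$.

Fix such a set $A\subseteq V$. Its total $j$-th score is a sum of $T$ i.i.d. terms, because every query that meets $A$ receives its verdict from $W^{i_t}_1$. Each term has mean at least $h'\Delta_{aj}/k$. Its absolute value is at most a constant times $|S_t\cap A|$, which given the template is binomial with bounded mean. By Bernstein's inequality, the total falls below $h'\theta_{aj}$ with probability $e^{-\Omega(T)}$. There are $e^{O(k)}$ choices of $A$.

*A bound for fresh facts.* At look-back $j$, put $F_t=W_1^{i_t}(Y_t)/W^{i_t}_{[u_{i_tj}]}(Y_t)$ for unmasked core queries, and $F_t=1$ otherwise. Given an unmasked query of template $i$, the verdict has law $(1-\epsilon)W^i_0+\epsilon W^i_1$ with $\epsilon\le1-e^{-u_{ij}}$.

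The mean of $F_t$ is affine in $\epsilon$. It equals $1$ at $\epsilon=1-e^{-u_{ij}}$, and it is at least $1$ at $\epsilon=1$ by the Cauchy–Schwarz inequality. Hence $\mathbb E[F_t\mid i_t]\le1$. For any fixed $\zeta>0$, Hoeffding's inequality gives
$$\sum_{t\text{ in block }v}w_{i_ta}(F_t-1)\le\zeta T\quad\text{for all }a,j,$$
except with probability $e^{-\Omega(T)}$.

Condition on the pairs $(i_t,F_t)$ satisfying this bound. Facts that are unmasked and fresh throughout the block are still included independently. Their scores are therefore independent, and each satisfies
$$\mathbb E\,e^{\text{score}}=\prod_t\Big(1+\frac{w_{i_ta}}k(F_t-1)\Big)\le e^{\zeta T/k}. \tag{7}$$

*Early spells.* A fact with an early spell was eligible. It was therefore fresh throughout block $z-d_a+1$, since an earlier spell would have ended in a find that made it ineligible. Yet it passed the threshold $\theta_{ad_a}$. By (7), a given set of $h'$ such facts of one relation does so with probability at most $\exp(-h'(\theta_{ad_a}-\zeta T/k))$. This is $e^{-\Omega(T)}$ for small $\zeta$, and there are $e^{O(k)}$ such sets.

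*Re-derivations.* Facts outside $V$ are fresh and unmasked in all the blocks concerned. By (6) and (7), for small $\zeta$, each passes all its thresholds with probability at most $C^{-1+\kappa/3}$. These events are conditionally independent. So at least $L/2$ of them occur with probability at most $(2e|\mathcal A|C^{-\kappa/6})^{L/2}\le e^{-L/2}$. Since $C\le m$, we have $L\ge kC^{\kappa/2}\ge T$ for large $C$. Also $|V|\le L/2$. This completes the proof. ∎

**Completing the proof.** Since $k/\ell\to\infty$, a period has an excessive change count or an irregular block with probability at most $Ce^{-\Omega(k)}\le C^{-2}$. Counting regular blocks, resets and failed periods, the expected number of live steps per query is at most
$$\frac LT+\frac{|\mathcal A|\,n}{T}\big(C^{-1}+C^{-2}\big)\le mC^{-1+\kappa}.$$

A query is independent of the change sequence and of earlier blocks. Lemma 7 with $j=1$, where the mask is empty, therefore gives
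$$\varepsilon_i\le1-e^{-\lambda_i^\star-\beta}+C^{-2}\le\varepsilon_i^\star+\kappa$$
for every core template. For the other templates $\varepsilon_i^\star=1$, and the bound is trivial. ∎
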